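# Proving Atomicity by Thinning Strategies in 2p0s Differential Games with One-Sided Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with continuous actions has an infinitely branching tree, so a solver benefits from knowing that few actions matter. Consider a two-player zero-sum (2p0s) differential game in which only P1 knows which of $I$ payoffs is in force. Ghimire et al. (2025) proved that each step of its time discretization needs only $I$ actions for P1, and only $I+1$ for P2 in a dual game. Their proof passes to distributions of posteriors and identifies the value with a convex envelope. We give a proof that does neither. We attach one vector in $\mathbb R^I$ to each action of a given strategy, and slide the mean of these vectors along $(1,\dots,1)$ until $I$ of them suffice to represent it. This thins the strategy to $I$ actions at no extra cost. The argument covers both players, does not use Isaacs' condition, and lowers the bound for P2 from $I+1$ to $I$, which is sharp.

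## 1 Introduction

Solvers for imperfect-information games become more expensive as the action set grows, which makes continuous control a difficult setting for them. Games with one-sided payoff information are an exception. Nature draws one of $I$ types and shows it to the informed player (P1), while the uninformed player (P2) knows only the prior and the actions played. Theorem 4.1 of Ghimire, Zhang, Xu and Ren (2025), hereafter GZXR, replaces the two players' dynamic programs by finite-dimensional minimax problems with $I$ and $I+1$ actions. This *atomic structure* underlies their solvers, including one for a 22-player football game.

This paper derives the structure from a count of linear equations. Its contributions are:

- **A simpler proof.** One elementary lemma, applied to the same vector in both games, shows that every strategy can be thinned to $I$ actions. Beyond basic analysis, the only fact we quote is hyperplane separation in finite dimensions.
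- **A stronger statement.** P2 also needs only $I$ actions, and neither bound can be lowered. We assume only compactness, continuity and bounded costs, and we prove that the minima are attained.

## 2 Related Work

**Games with one-sided information.** Belief splitting is due to Aumann and Maschler (1995), and the dual game to De Meyer (1996). Cardaliaguet (2007; 2009) developed these tools for differential games, and Ghimire et al. (2024) added state constraints. In this line of work the number of actions is read off a convex envelope. The envelope is taken over the simplex for P1 and over $\mathbb R^I$ for P2, which gives the counts $I$ and $I+1$. GZXR follow this route, and Ghimire et al. (2026) quote the same counts.

**Finitely supported measures.** The ingredients of our lemma are classical. Its first half is the dimension argument behind the theorem of Richter (1957). Its second half is Carathéodory's elimination step, directed so that the objective does not worsen. The same geometry bounds the size of optimal mixtures in the S-games of Blackwell and Girshick (1954). Describing P2's strategy by a vector of guarantees, one per type, goes back to the vector payoffs of Blackwell (1956).

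**Signaling and persuasion.** Bounds on the number of signals are standard in Bayesian persuasion (Kamenica and Gentzkow, 2011). Removing a signal through a linear dependence appears in Emek et al. (2012) and Aybas and Turkel (2019). Merging signals that lead to the same action is also standard; see Le Treust and Tomala (2019). We claim none of these devices. Our contribution is to apply them directly to both dynamic programs through a single vector. To our knowledge, the resulting bound $I$ for the dual program has not been stated before.

## 3 Problem Statement

Let $[I]=\{1,\dots,I\}$, let $\Delta(I)$ be the probability simplex in $\mathbb R^I$, and let $\mathbf 1=(1,\dots,1)$. For $q\in\mathbb R^I$ we write $q[i]$ for a coordinate and $\max q$ for the largest coordinate. Vector inequalities are coordinatewise.

The state $x\in\mathcal X\subseteq\mathbb R^{d_x}$ follows $\dot x=f(x,u,v)$, where P1 chooses $u\in\mathcal U$ and P2 chooses $v\in\mathcal V$. States and actions are public. Type $i$ of P1 pays a running cost $l_i(x,u,v)$ and a terminal cost $g_i(x)$. We collect these into vectors $l$ and $g$, and assume:

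- **A1.** $\mathcal U$ and $\mathcal V$ are nonempty compact subsets of Euclidean spaces.
- **A2.** $f$ is continuous.
- **A3.** $l$ and $g$ are bounded and continuous.

These conditions follow from those of GZXR. Fix a horizon $T$ and a step $\tau=T/K$. Time ranges over $\{0,\tau,\dots,T\}$. The next state is $x'(u,v)=x+\tau f(x,u,v)$, which is understood to lie in $\mathcal X$ so that the recursions below are defined.

## 4 The Primal and Dual Games and Their Reformulation

**The primal game.** P1 chooses a Borel probability measure $\eta_i$ on $\mathcal U$ for each type. At belief $p$, the action has law $\bar\eta=\sum_i p[i]\eta_i$, and the posterior is $p'(u)[i]=p[i]\,\frac{d\eta_i}{d\bar\eta}(u)$. P2 replies after seeing the action, without seeing the type. Starting from $V_\tau(T,x,p)=p^\top g(x)$,

$$
V_\tau(t,x,p)=\inf_{\{\eta_i\}}\ \mathbb E_{u\sim\bar\eta}\Big[\max_{v\in\mathcal V}\big\{V_\tau(t+\tau,x'(u,v),p'(u))+\tau\,p'(u)^\top l(x,u,v)\big\}\Big]. \tag{1}
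$$

This is Eq. 3 of GZXR, in the form used in their Appendix B.

**The dual game.** At $\hat p\in\mathbb R^I$, P2 chooses a Borel probability measure $\zeta$ on $\mathcal V$ and an integrable map $\hat p':\mathcal V\to\mathbb R^I$ with $\mathbb E_\zeta[\hat p']=\hat p$. Starting from $V^*_\tau(T,x,\hat p)=\max(\hat p-g(x))$,

$$
V^*_\tau(t,x,\hat p)=\inf_{\zeta,\,\hat p'}\ \mathbb E_{v\sim\zeta}\Big[\max_{u\in\mathcal U}V^*_\tau\big(t+\tau,x'(u,v),\hat p'(v)-\tau l(x,u,v)\big)\Big]. \tag{2}
$$

This is their Eq. 5.

**Both players need at most $I$ actions.** Theorem 4.1 of GZXR is the case $N=I+1$ of the following statement.

**Theorem 4.1.** *Assume A1–A3 and let $t<T$. The right-hand side of (1) equals*

$$
\begin{aligned}
&\min_{\{u^k\},\{\alpha_i^k\}}\ \max_{\{v^k\}}\ \sum_{k=1}^{I}\lambda^k\Big(V_\tau(t+\tau,x'(u^k,v^k),p^k)+\tau\,(p^k)^\top l(x,u^k,v^k)\Big)\\
&\text{s.t. } u^k\in\mathcal U,\quad v^k\in\mathcal V,\quad (\alpha_i^k)_{k\in[I]}\in\Delta(I),\quad \lambda^k=\sum_i\alpha_i^kp[i],\quad p^k[i]=\frac{\alpha_i^kp[i]}{\lambda^k},
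\end{aligned}\tag{P1}
$$

*where a term with $\lambda^k=0$ is zero. For every $N\ge I$, the right-hand side of (2) equals*

$$
\begin{aligned}
&\min_{\{v^k\},\{\lambda^k\},\{\hat p^k\}}\ \max_{\{u^k\}}\ \sum_{k=1}^{N}\lambda^k\,V^*_\tau\big(t+\tau,x'(u^k,v^k),\hat p^k-\tau l(x,u^k,v^k)\big)\\
&\text{s.t. } u^k\in\mathcal U,\quad v^k\in\mathcal V,\quad \lambda\in\Delta(N),\quad \hat p^k\in\mathbb R^I,\quad \sum_k\lambda^k\hat p^k=\hat p.
\end{aligned}\tag{P2}
$$

*All the extrema are attained. Problem (1) has a minimizer in which all the $\eta_i$ are supported on one set of at most $I$ actions. Problem (2) has a minimizer in which $\zeta$ is supported on at most $I$ actions.*

**Proof sketch.** Take any strategy in either game, with cost $w$, and write $p$ for the current belief or dual variable. An action $a$ leads to a new belief or dual variable $q(a)$ and has a cost $c(a,q(a))$.

1. The vector $y(a)=q(a)-c(a,q(a))\mathbf 1$ has mean $p-w\mathbf 1$. Moving this mean in the direction $\mathbf 1$ therefore keeps $p$ and lowers $w$.
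2. The mean lies in a simplex spanned by values of $y$. If the simplex has $I+1$ vertices, move the mean in the direction $\mathbf 1$ until it meets a facet. The $I$ vertices of the facet give a feasible point of (P1) or (P2) with cost at most $w$.
3. Conversely, a feasible point of (P1) or (P2) becomes a strategy once entries with the same action are merged. Merging does not raise the cost.

The full proof is in App. A.

**An example.** Take a one-step dual game with $I=2$ and $\hat p=0$, in which P2 picks $v\in\Delta(2)$ and type $i$ pays $v[i]^2$. Let P2 mix uniformly over $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$, with $\hat p'(v)[i]=v[i]^2-\frac5{12}$. The cost is $-\frac5{12}$. The three vectors $y$ are $(1,0)$, $(0,1)$ and $(\frac14,\frac14)$, with mean $(\frac5{12},\frac5{12})$. Moving along $\mathbf 1$, the mean meets an edge of this triangle at $(\frac12,\frac12)$. The third action drops out and the cost falls to $-\frac12$.

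**Remarks.**

(1) *What the proof removes.* GZXR invoke Isaacs' condition, push the action law forward to the simplex, condition on the posterior, and minimize over actions at each posterior. They then identify the value as a largest convex minorant in three steps, quote the vertex count for convex envelopes, and treat the dual by analogy. Here the measure stays on the action set, the actions come from the given strategy, and no envelope is formed. Lemma A.1 and Steps 1–2 of App. A replace that argument for both players, including the quoted count. Step 3 checks the continuity and attainment that the earlier proof presupposes.

(2) *Why $I$ suffices for P2.* Adding $s\mathbf 1$ to $\hat p$ only adds $s$ to the dual value, so the dual variable has $I-1$ effective dimensions, like a belief. The dual tree of GZXR thus needs $I^K$ paths in place of $(I+1)^K$. For their football parameters $I=2$ and $K=10$, this is $1{,}024$ in place of $59{,}049$. App. B shows that both bounds are sharp.

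(3) *Scope.* Atomicity asserts the existence of an atomic optimal strategy. It cannot hold for every optimal strategy, since with zero costs every action law is optimal. The limit $\tau\to0$ is the subject of a separate result of GZXR, their Theorem 4.2, which we neither use nor reprove.

## 5 Conclusion

In both discretized games, any strategy can be thinned to $I$ actions without loss, because its mean constraint and its cost are carried by a single vector in $\mathbb R^I$. This gives the primal and dual reformulations from one lemma, under weaker assumptions, and with the same sharp branching factor for the two players.

# Appendix

## A Proof of Theorem 4.1

### A.1 Settings

Fix $(t,x)$. In both games, write $a$ for the action of the player who moves first, $p$ for the current belief or dual variable, and $q$ for the next one. Define

$$
\begin{aligned}
\text{primal:}\quad c(a,q)&=\max_{v}\big\{V_\tau(t+\tau,x'(a,v),q)+\tau q^\top l(x,a,v)\big\}, && a\in\mathcal U,\ q\in\Delta(I),\\
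\text{dual:}\quad c(a,q)&=\max_{u}V^*_\tau\big(t+\tau,x'(u,a),q-\tau l(x,u,a)\big), && a\in\mathcal V,\ q\in\mathbb R^I.
\end{aligned}
$$

A **strategy** is an action law $\mu$ together with an integrable map $q(\cdot)$ such that $\int q\,d\mu=p$. Its cost is $\int c(a,q(a))\,\mu(da)$.

Both (1) and (2) minimize this cost. For (2) this is the definition. For (1), a family $\{\eta_i\}$ gives the strategy $(\bar\eta,p')$. Conversely, $(\mu,q)$ arises from $\eta_i(da)=q(a)[i]\,\mu(da)/p[i]$, with $\eta_i=\mu$ when $p[i]=0$.

A **split** of length $N$ is a list $(\lambda^k,a^k,q^k)_{k\in[N]}$ with $\lambda\in\Delta(N)$ and $\sum_k\lambda^kq^k=p$. Actions may repeat. Its cost is $\sum_k\lambda^kc(a^k,q^k)$. A split can be lengthened by adding entries of weight zero.

In (P1) and (P2), each maximizing variable occurs in only one summand. Hence (P2) minimizes the cost over splits of length $N$, and (P1) does so over splits of length $I$. For (P1), the correspondence is $\alpha_i^kp[i]=\lambda^kq^k[i]$, where we may take $\alpha_i^k=\lambda^k$ when $p[i]=0$.

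### A.2 Preliminary lemma

We use separation in the following form. If $C$ is a nonempty convex subset of a finite-dimensional affine space $L$ and $z\in L\setminus C$, then some nonconstant affine function on $L$ vanishes at $z$ and is nonnegative on $C$.

**Lemma A.1.** *Let $y$ be an integrable map from a probability space to $\mathbb R^I$, with mean $\bar y$. Then there are $m\le I$ points $a^1,\dots,a^m$ such that*

$$
\sum_{k=1}^m\lambda^ky(a^k)=\bar y+s\mathbf 1\qquad\text{for some }\lambda\in\Delta(m),\ s\ge0. \tag{3}
$$

*Proof.* Let $L$ be an affine subspace of least dimension that contains $y$ almost surely, and discard the null set where $y\notin L$. Then $\bar y\in L$. If $\bar y$ were outside the convex hull of the values of $y$, separation would give a nonconstant affine $h$ on $L$ with $h(y)\ge0$ and $\mathbb E\,h(y)=h(\bar y)=0$. Then $h(y)=0$ almost surely, contradicting the choice of $L$. So (3) holds for some finite $m$, with $s=0$.

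Take a representation (3) with $m$ least, and suppose $m>I$. The $I+1$ homogeneous equations

$$
\sum_k\delta^k=0,\qquad \sum_k\delta^ky(a^k)=\sigma\mathbf 1
$$

in the $m+1$ unknowns $(\delta,\sigma)$ have a nonzero solution. Choose its sign so that $\sigma\ge0$. Necessarily $\delta\ne0$, so some $\delta^k$ is negative. Replace $(\lambda,s)$ by $(\lambda+\theta\delta,\,s+\theta\sigma)$, with the largest $\theta\ge0$ that keeps the weights nonnegative. This preserves (3) and makes a weight vanish, contradicting the choice of $m$. ∎

### A.3 Proof of the theorem

We argue by backward induction on time, carrying two properties of the values.

- **(H1)** Each value is convex in its last argument. The dual value satisfies $V^*_\tau(t,x,q+r)\le V^*_\tau(t,x,q)+\max r$ for all $r\in\mathbb R^I$.
- **(H2)** Each value is finite and continuous in $(x,q)$. The dual value is continuous in $x$ uniformly over $q$, and $V^*_\tau(t,x,q)-\max q$ is bounded below.

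Both hold at $T$ by A3. Assume that they hold at $t+\tau$. Then the maxima defining $c$ are attained, and $c$ is continuous in $(a,q)$ and convex in $q$. In the dual game we also have, for some $M\ge0$ independent of $x$,

$$
c(a,q+r)\le c(a,q)+\max r,\qquad c(a,q+s\mathbf 1)=c(a,q)+s,\qquad c(a,q)\ge\max q-M. \tag{4}
$$

The identity follows from the first inequality, applied with $r=s\mathbf 1$ and $r=-s\mathbf 1$.

**Step 1: every strategy gives a split of length at most $I$ and no greater cost.** Let $(\mu,q)$ have cost $w$, and put

$$
y(a)=q(a)-c(a,q(a))\,\mathbf 1 .
$$

This map is integrable, because $c$ is bounded in the primal game and $|c(a,q)|\le|c(a,0)|+\|q\|_\infty$ in the dual game. Its mean is $p-w\mathbf 1$. Lemma A.1 gives at most $I$ actions $a^k$, weights $\lambda^k$, and a number $w'\le w$ with

$$
\sum_k\lambda^ky(a^k)=p-w'\mathbf 1. \tag{5}
$$

- In the primal game, take $q^k=q(a^k)$. Beliefs have coordinate sum one, so summing the coordinates of (5) gives $\sum_k\lambda^kc(a^k,q^k)=w'$. Then (5) reads $\sum_k\lambda^kq^k=p$.
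- In the dual game, take $q^k=y(a^k)+w'\mathbf 1$. Then $\sum_k\lambda^kq^k=p$ by (5), and $c(a^k,q^k)=w'$ by (4).

In both cases we have a split of cost $w'$.

**Step 2: every split gives a strategy on the same actions and of no greater cost.** Discard entries of weight zero. Replace the entries that share an action by a single entry, carrying their total weight and the weighted mean of their $q^k$. Each action now has one $q$, so the result is a strategy. By convexity of $c(a,\cdot)$, the cost has not increased.

Steps 1 and 2 show that the value at time $t$ is the infimum of the cost over splits of length $N$, for every $N\ge I$. These are the two reformulations, with infima in place of minima.

Property (H1) at time $t$ follows. Concatenating splits of $p_1$ and $p_2$, with weights scaled by $\theta$ and $1-\theta$, gives a split of $\theta p_1+(1-\theta)p_2$ with the averaged cost. In the dual game, adding $r$ to every $q^k$ turns a split of $p$ into a split of $p+r$ and adds at most $\max r$ to its cost.

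**Step 3: continuity and attainment.**

*Primal game.* The objective of (P1) is continuous in $(x,p,\{u^k\},\{\alpha_i^k\},\{v^k\})$. This includes points where $\lambda^k=0$, since the factor multiplying $\lambda^k$ is locally bounded. The decision variables range over fixed compact sets. So the minimum is attained, and it is continuous in $(x,p)$.

*Dual game.* By (4), every split costs at least $\max p-M$. Hence the value is finite and has the lower bound in (H2). Replacing $x$ by $\tilde x$ changes the cost of any split by at most

$$
\sup_{u,v,q}\Big(\big|V^*_\tau(t+\tau,x'(u,v),q)-V^*_\tau(t+\tau,\tilde x'(u,v),q)\big|+\tau\|l(x,u,v)-l(\tilde x,u,v)\|_\infty\Big).
$$

This tends to zero as $\tilde x\to x$, by (H2) at $t+\tau$, the continuity of $f$ and $l$, and the compactness of $\mathcal U\times\mathcal V$. So the value is continuous in $x$ uniformly over $p$. It is also 1-Lipschitz in $p$ for $\|\cdot\|_\infty$ by (H1), which gives (H2) at time $t$.

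For attainment, take splits $(\lambda_n^k,a_n^k,q_n^k)_{k\in[I]}$ whose costs $w_n$ tend to the value $w$. As in Step 1, put $y_n^k=q_n^k-c(a_n^k,q_n^k)\mathbf 1$. Using (4),

$$
c(a_n^k,y_n^k)=0,\qquad y_n^k\le M\mathbf 1,\qquad \sum_k\lambda_n^ky_n^k=p-w_n\mathbf 1 .
$$

The vectors $\lambda_n^ky_n^k$ are bounded above and have a bounded sum, so they are bounded. Pass to a subsequence along which $\lambda_n^k\to\lambda^k$ and $a_n^k\to a^k$ for all $k$, and $y_n^k\to y^k$ whenever $\lambda^k>0$. The remaining terms satisfy $\lambda_n^ky_n^k\le\lambda_n^kM\mathbf 1\to0$. Therefore

$$
r:=p-\sum_{k:\,\lambda^k>0}\lambda^ky^k\le w\mathbf 1 .
$$

The entries $(\lambda^k,a^k,y^k+r)$ with $\lambda^k>0$ form a split of $p$. By continuity $c(a^k,y^k)=0$, so by (4) this split costs at most $\max r\le w$. It is therefore optimal.

In both games we now have an optimal split of length at most $I$, and Step 2 turns it into an optimal strategy on at most $I$ actions. In the primal game, the measures $\eta_i$ given in App. A.1 are all supported on those actions. This completes the induction and the proof. ∎

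## B Analytical Examples

The following games show that neither player can do with fewer than $I$ actions. Let $T=\tau=1$, $\mathcal X=\mathbb R^I$, $x=0$, $\mathcal U=\mathcal V=\Delta(I)$ and $l=0$. Put $h_i(x)=\min\{x[i]^2,1\}$, and let $e_1,\dots,e_I$ be the vertices of $\Delta(I)$. Both games satisfy the assumptions of GZXR. In particular, Isaacs' condition holds because only one control enters the dynamics.

**Primal game.** Let $f=u$ and $g_i=-h_i$, and let $p$ have full support. The cost of $\{\eta_i\}$ is

$$
-\sum_ip[i]\,\mathbb E_{u\sim\eta_i}\big[u[i]^2\big]\ge-1 .
$$

Equality holds exactly when each type $i$ plays $e_i$ almost surely. So the optimal strategy uses $I$ actions.

**Dual game.** Let $f=v$, $g_i=h_i$ and $\hat p=0$. The cost of $(\zeta,\hat p')$ satisfies

$$
\mathbb E\Big[\max_i\big(\hat p'(v)[i]-v[i]^2\big)\Big]\ \ge\ \max_i\big(-\mathbb E\big[v[i]^2\big]\big)\ \ge\ -\frac1I\,\mathbb E\|v\|_2^2\ \ge\ -\frac1I .
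$$

The uniform law on the vertices, with $\hat p'(e_k)=e_k-\mathbf 1/I$, attains $-1/I$. For any optimal strategy, equality in the last inequality forces $v$ to be a vertex almost surely. Equality in the middle one then forces each vertex to have probability $1/I$. So every optimal strategy uses exactly $I$ actions.
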